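\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\psum}{\sum\nolimits'}

\title{Exact Recovery in Low Rank Convex Clustering by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact recovery guarantees for weighted convex clustering are usually proved
by solving an auxiliary centroid problem and extending its subgradients to a
dual certificate. M.~Lin and Y.~Zhang (arXiv:2412.17328) take this route for
their low rank convex clustering model. In this paper, we give a proof that
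uses only the triangle and Cauchy--Schwarz inequalities: under their
hypotheses, averaging the centroids over each true cluster lowers the
objective. This proves the merging part of their exact recovery theorem as
stated. The distinguishing part is false as stated, because a factor of two
is missing in front of the nuclear norm parameter. We prove it with this
factor restored and show that the resulting condition is optimal. We also
give short proofs of their asymptotic recovery theorem and of a slightly
stronger form of their prediction error bound.
\end{abstract}

\section{Introduction}
Convex clustering \cite{pelckmans,lindsten,hocking} gives each observation
its own centroid and penalizes the distances between centroids, so that
clusters emerge from a single convex program. For matrix observations
$A_1,\dots,A_n\in\R^{d_1\times d_2}$ with $d_1\ge d_2$, Lin and Zhang
\cite{LZ} add a nuclear norm penalty. Their low rank convex clustering (lrCC)
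model minimizes
\begin{equation}\label{eq:model}
\Phi(X):=\frac12\sum_{i=1}^n\|X_i-A_i\|_F^2
+\gamma_1\sum_{i<j}w_{ij}\|X_i-X_j\|_F+\gamma_2\sum_{i=1}^n\|X_i\|_*
\end{equation}
over tuples $X=(X_1,\dots,X_n)$ of $d_1\times d_2$ matrices. Here
$\gamma_1>0$, $\gamma_2\ge0$ and $w_{ij}=w_{ji}\ge0$. The pairs $i<j$ with
$w_{ij}>0$ form the edge set $\E$ of a graph $\mathcal G$. By strong
convexity, $\Phi$ has exactly one minimizer $X^*$, and the model puts $A_i$
and $A_j$ in one cluster when $X_i^*=X_j^*$. The case $\gamma_2=0$ is
ordinary weighted convex clustering.

The central question is when these clusters agree with a given true
partition. For $\gamma_2=0$, sufficient conditions were found for two
clusters in \cite{zhu}, for any number of clusters with uniform weights in
\cite{panahi}, and for general weights in \cite{sun}. Gaussian mixtures with
arbitrarily many samples were treated in \cite{jiang}, using a subgradient
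characterization of clusters from \cite{chiquet}, and an angle-based variant
was recently studied in \cite{koo}. The main theorem of Lin and Zhang
\cite[Theorem~2.1]{LZ} concerns general weights and $\gamma_2>0$. Its proof
follows \cite{sun}, which is the closest earlier work. One introduces a
second optimization problem with one centroid per cluster, takes subgradients
from its optimality system, builds from them a multiplier on every edge, and
verifies that these multipliers are feasible and satisfy the optimality
system of \eqref{eq:model}. The clusters are then separated in \cite{LZ} by
an analysis of singular value thresholding.

Our proof has none of these steps. We compare $X^*$ with two competitors,
one obtained by averaging over each cluster and the other by translating a
single cluster. Direct comparisons have precedents in this subject. Chi and
Steinerberger \cite{chi} move individual centroids to prove fusion. Dunlap
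and Mourrat \cite[Proposition~5.1]{dunlap} compare with a clusterwise constant
function, for a continuum functional in which different clusters do not
interact. Translating a whole cluster appears in Nguyen and Mamitsuka
\cite{nguyen}. What we add is that averaging handles the edges between
clusters as well, and yields exactly the threshold of \cite{sun,LZ}.

Our contributions are the following. (i) We give this elementary proof of
exact recovery. (ii) We show that the separation condition printed in
\cite[Theorem~2.1(ii)]{LZ} is insufficient, and we replace it by the optimal
one. (iii) We reprove the other two guarantees for the model,
\cite[Theorems~2.3 and~3.1]{LZ}. For the latter we use a known argument from
total variation denoising \cite{hutter} in place of the scheme of \cite{tan},
which is followed in \cite{LZ,rosen}.

Section~\ref{sec:recovery} deals with cluster recovery; the whole proof of
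the main theorem is in Section~\ref{sec:proofs}. Section~\ref{sec:prediction}
deals with prediction error, and Section~\ref{sec:conclusion} concludes. All
references to \cite{LZ} are to the arXiv version of December 2024, and none
of its results is used in our proofs.

\medskip
\noindent{\bf Notation.} Put $[n]:=\{1,\dots,n\}$ and $d:=d_1d_2$. The
Frobenius, nuclear and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and
$\|\cdot\|_2$, the Euclidean norm of a vector is $\|\cdot\|$, and
$\langle\cdot,\cdot\rangle$ is the entrywise inner product. A
$d_1\times d_2$ matrix $V$ has $d_2$ singular values, so
$\|V\|_*\le\sqrt{d_2}\,\|V\|_F$. For a nonempty set $S\subseteq[n]$ we write
\[
A_S:=\frac1{|S|}\sum_{i\in S}A_i,\qquad
X_S:=\frac1{|S|}\sum_{i\in S}X_i,\qquad
w(S):=\frac1{|S|}\sum_{i\in S,\ m\notin S}w_{im}.
\]

\section{Guarantees for Cluster Recovery}\label{sec:recovery}
We state the exact recovery theorem first, then its counterpart for Gaussian
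mixtures, and finally prove both.

\subsection{Exact Recovery of a Given Partition}
Let $\I_1,\dots,\I_K$ be a partition of $[n]$ into nonempty true clusters.
As in \cite{LZ}, define
\[
\Delta:=\min_{\alpha\ne\beta}\|A_{\I_\alpha}-A_{\I_\beta}\|_F,\qquad
w_{\max}:=2\max_{\alpha}w(\I_\alpha),\qquad
\eta_{ij}^{(\alpha)}:=\frac1{w_{ij}}\sum_{\beta\ne\alpha}
\Big|\sum_{m\in\I_\beta}(w_{im}-w_{jm})\Big|.
\]

\begin{theorem}\label{thm:exact}
Suppose that for every $\alpha\in[K]$ and all distinct $i,j\in\I_\alpha$,
\begin{gather}
w_{ij}>0\quad\text{and}\quad\eta_{ij}^{(\alpha)}<|\I_\alpha|,
\tag{a}\label{a}\\
\gamma_1\ge
\frac{\|A_i-A_j\|_F}{w_{ij}\big(|\I_\alpha|-\eta_{ij}^{(\alpha)}\big)}.
\tag{b}\label{b}
\end{gather}
\begin{itemize}
\item[\rm(i)] If $i$ and $j$ lie in the same true cluster, then
$X_i^*=X_j^*$.
\item[\rm(ii)] If $i$ and $j$ lie in different true clusters, then
$X_i^*\ne X_j^*$, provided that
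\begin{equation}
\gamma_1w_{\max}+2\gamma_2\sqrt{d_2}<\Delta.\tag{c$'$}\label{c2}
\end{equation}
\end{itemize}
\end{theorem}

Part (i) is exactly \cite[Theorem~2.1(i)]{LZ}. Part (ii) is asserted there
under the weaker hypothesis
\begin{equation}
\gamma_1w_{\max}+\gamma_2\sqrt{d_2}<\Delta.\tag{c}\label{c}
\end{equation}
That assertion is false, as the following example shows.

\begin{remark}\label{rem:counter}
Take $d_1=d_2=1$, observations $(1,1,-1,-1)$, true clusters $\{1,2\}$ and
$\{3,4\}$, all weights equal to $1$, and $(\gamma_1,\gamma_2)=(1/8,1)$.
Within each cluster, $\eta_{ij}^{(\alpha)}=0$ and $A_i=A_j$, so \eqref{a} and
\eqref{b} hold. Since $w_{\max}=4$ and $\Delta=2$, condition \eqref{c} reads
$3/2<2$. However,
\[
\Phi(X)-\Phi(0)\ge\sum_{i=1}^4\Big(\frac12X_i^2-A_iX_i+|X_i|\Big)\ge0
\]
for every $X$. Thus $X^*=0$, and the two clusters are merged. The error comes
from \cite[Proposition~D.2(b)]{LZ}, according to which two matrices with the
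same image under the proximal mapping of $\gamma\|\cdot\|_*$ are at distance
at most $\gamma\sqrt{d_2-r}$, where $r$ is the rank of that image. The
scalars $\gamma$ and $-\gamma$ are both mapped to $0$ and are $2\gamma$ apart.
\end{remark}

In fact, \eqref{c2} is the weakest valid condition that can be written in
terms of these parameters. The next statement is proved in
Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Let $d_1\ge d_2$ and $N$ be positive integers, and let
$\gamma_1,\gamma_2,w_{\max},\Delta$ be any positive numbers that violate
\eqref{c2}. There is an instance with these parameters and two true clusters
of size $N$ for which \eqref{a} and \eqref{b} hold and $X^*=0$.
\end{proposition}

\subsection{Asymptotic Recovery for Gaussian Mixtures}
Now let $A_i=M_{s_i}+E_i$. The means $M_1,\dots,M_K$ are fixed, the labels
$s_i$ are i.i.d.\ with $\mathbb P(s_i=\alpha)=\pi_\alpha$, and the entries of
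the $E_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the labels. Fix
$t>0$, let $F(\cdot\,;d)$ be the distribution function of the chi
distribution with $d$ degrees of freedom, and set
\begin{gather*}
p_\alpha:=F(t;d)\pi_\alpha,\qquad
\I_{\alpha,t}:=\{i\in[n]:\|A_i-M_\alpha\|_F\le t\sigma\},\\
\eta_{ij}^{(\alpha,t)}:=\frac1{w_{ij}}
\sum_{m\notin\I_{\alpha,t}}|w_{im}-w_{jm}|,\qquad
\widetilde w_{\max}:=\max_{i<j}w_{ij}.
\end{gather*}

\begin{theorem}\label{thm:mixture}
Let $\alpha\in[K]$.
\begin{itemize}
\item[\rm(i)] Let $0<\epsilon<p_\alpha$. With probability at least
$1-e^{-2\epsilon^2n}$, the following implication holds. If all distinct
$i,j\in\I_{\alpha,t}$ satisfy
\begin{equation}\label{eq:ab1}
w_{ij}>0,\qquad \eta_{ij}^{(\alpha,t)}<(p_\alpha-\epsilon)n,\qquad
\gamma_1\ge
\frac{2t\sigma}{w_{ij}\big((p_\alpha-\epsilon)n-\eta_{ij}^{(\alpha,t)}\big)},
\end{equation}
then $X^*$ is constant on $\I_{\alpha,t}$.
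\item[\rm(ii)] Let $\beta\ne\alpha$ and suppose that
\begin{equation}\label{eq:c1}
\gamma_1(n-1)\widetilde w_{\max}+\gamma_2\sqrt{d_2}
<\tfrac12\|M_\alpha-M_\beta\|_F.
\end{equation}
With probability at least $1-e^{-np_\alpha/2}-e^{-np_\beta/2}$, we have
$X_i^*\ne X_j^*$ for some $i\in\I_{\alpha,t}$ and $j\in\I_{\beta,t}$.
\end{itemize}
\end{theorem}

This is \cite[Theorem~2.3]{LZ} with a simpler probability in (ii).
Appendix~\ref{app:prob} checks that nothing is lost by the change.

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:mixture}}
\label{sec:proofs}
We need one proposition for each competitor. The first measures the effect of
averaging. Given any $X$, put $\bar X_i:=X_{\I_\alpha}$ and
$Y_i:=X_i-\bar X_i$ for $i\in\I_\alpha$. For $i,j\in\I_\alpha$, put
$\delta_{ij}:=\|X_i-X_j\|_F/|\I_\alpha|$. The symbol $\sum'$ denotes the sum
over all $\alpha$ and all pairs $i<j$ in $\I_\alpha$.

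\begin{proposition}\label{prop:average}
If every $\I_\alpha$ is a clique of $\mathcal G$, then for every $X$,
\begin{equation}\label{eq:average}
\Phi(X)-\Phi(\bar X)\ge\frac12\sum_{i=1}^n\|Y_i\|_F^2+
\psum\Big[\gamma_1w_{ij}\big(|\I_\alpha|-\eta_{ij}^{(\alpha)}\big)
-\|A_i-A_j\|_F\Big]\delta_{ij}.
\end{equation}
\end{proposition}

\begin{proof}
Write $Y_i=|\I_\alpha|^{-1}\sum_{j\in\I_\alpha}(X_i-X_j)$ and pair the terms
$(i,j)$ and $(j,i)$. This gives Korkine's classical identity
\begin{equation}\label{eq:pair}
\sum_{i\in\I_\alpha}c_iY_i=\frac1{|\I_\alpha|}
\sum_{i,j\in\I_\alpha,\ i<j}(c_i-c_j)(X_i-X_j).
\end{equation}
It holds for scalars $c_i$, and also for matrices $c_i$ if the products are
read as inner products. We now go through the terms of $\Phi$.

\emph{Squared loss.} The $Y_i$ sum to zero on each cluster, so
$\sum_i\langle\bar X_i,Y_i\rangle=0$. The loss therefore contributes
$\frac12\sum_i\|Y_i\|_F^2-\sum_i\langle A_i,Y_i\rangle$ to
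$\Phi(X)-\Phi(\bar X)$, and by \eqref{eq:pair},
\[
\sum_i\langle A_i,Y_i\rangle\le\psum\|A_i-A_j\|_F\,\delta_{ij}.
\]

\emph{Nuclear norms.} Their contribution is nonnegative, since
$\sum_{i\in\I_\alpha}\|X_i\|_*\ge|\I_\alpha|\,\|X_{\I_\alpha}\|_*$.

\emph{Edges within clusters.} These cost nothing at $\bar X$, so they
contribute $\gamma_1\psum w_{ij}|\I_\alpha|\,\delta_{ij}$.

\emph{Edges between clusters.} For $\alpha\ne\beta$, let
$R_{\alpha\beta}:=\sum_{i\in\I_\alpha}\big(\sum_{m\in\I_\beta}w_{im}\big)Y_i$.
The difference $\bar X_i-\bar X_m$ is the same for all
$(i,m)\in\I_\alpha\times\I_\beta$. Hence, summing over these pairs,
\begin{align*}
\sum w_{im}\|\bar X_i-\bar X_m\|_F
&=\Big\|\sum w_{im}(X_i-X_m)-R_{\alpha\beta}+R_{\beta\alpha}\Big\|_F\\
&\le\sum w_{im}\|X_i-X_m\|_F+\|R_{\alpha\beta}\|_F+\|R_{\beta\alpha}\|_F.
\end{align*}
By \eqref{eq:pair} with $c_i=\sum_{m\in\I_\beta}w_{im}$, we have
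$\sum_\alpha\sum_{\beta\ne\alpha}\|R_{\alpha\beta}\|_F
\le\psum w_{ij}\eta_{ij}^{(\alpha)}\delta_{ij}$. So these edges contribute at
least $-\gamma_1\psum w_{ij}\eta_{ij}^{(\alpha)}\delta_{ij}$.

Adding the four contributions gives \eqref{eq:average}.
\end{proof}

The second proposition measures the effect of translation.

\begin{proposition}\label{prop:shift}
Let $S,T\subseteq[n]$ be nonempty sets with $X_S^*=X_T^*$. For every
$V\in\R^{d_1\times d_2}$,
\begin{equation}\label{eq:shift}
\langle A_S-A_T,V\rangle\le
\gamma_1\big(w(S)+w(T)\big)\|V\|_F+2\gamma_2\|V\|_*.
\end{equation}
\end{proposition}

\begin{proof}
Add $sV$, with $s>0$, to every $X_i^*$ with $i\in S$. This cannot decrease
$\Phi$, and the only edges affected are those leaving $S$. By the triangle
inequality,
\[
0\le s|S|\Big[\langle X_S^*-A_S,V\rangle+\frac s2\|V\|_F^2
+\gamma_1w(S)\|V\|_F+\gamma_2\|V\|_*\Big].
\]
Dividing by $s|S|$ and letting $s\downarrow0$ gives
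$\langle A_S-X_S^*,V\rangle\le\gamma_1w(S)\|V\|_F+\gamma_2\|V\|_*$. Add to
this the same inequality for $T$ and $-V$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
(i) By \eqref{a} and \eqref{b}, every bracket in \eqref{eq:average} is
nonnegative. At $X=X^*$ the left side is at most zero, so every $Y_i$
vanishes.

(ii) Suppose that $\I_\alpha$ and $\I_\beta$, with $\alpha\ne\beta$, receive
the same centroid. Apply \eqref{eq:shift} to these two sets with
$V=A_{\I_\alpha}-A_{\I_\beta}$. We get
\begin{equation}\label{eq:sep}
\|V\|_F^2\le\gamma_1w_{\max}\|V\|_F+2\gamma_2\|V\|_*
\le\big(\gamma_1w_{\max}+2\gamma_2\sqrt{d_2}\big)\|V\|_F.
\end{equation}
Since $\|V\|_F\ge\Delta$, this contradicts \eqref{c2}.
\end{proof}

\begin{remark}
The first inequality in \eqref{eq:sep} shows that the printed condition
\eqref{c} does separate $\I_\alpha$ from $\I_\beta$ when
$\|V\|_*\le\frac12\sqrt{d_2}\,\|V\|_F$, for instance when
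$\operatorname{rank}V\le d_2/4$. In part (i), the nuclear norm entered only
through Jensen's inequality, so it may be replaced by any finite convex
function. Finally, \eqref{eq:pair} is the primal counterpart of the
within-cluster multipliers of \cite{sun,LZ}, which is why the thresholds
agree.
\end{remark}

\begin{proof}[\bf Proof of Theorem~\ref{thm:mixture}]
The counting and symmetry arguments below come from \cite{jiang}, and the
partition into singletons comes from \cite{LZ}. Call $i$
\emph{$\alpha$-typical} if $s_i=\alpha$ and $\|E_i\|_F\le t\sigma$. The
indices are $\alpha$-typical independently with probability $p_\alpha$, and
all $\alpha$-typical indices lie in $\I_{\alpha,t}$.

(i) Hoeffding's inequality \cite{hoeffding} states that a binomial variable
with parameters $(n,p)$ is smaller than $(p-\epsilon)n$ with probability at
most $e^{-2\epsilon^2n}$. Thus $|\I_{\alpha,t}|\ge(p_\alpha-\epsilon)n$ with
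the required probability. On this event, partition $[n]$ into
$\I_{\alpha,t}$ and singletons. Since $\|A_i-A_j\|_F\le2t\sigma$ on
$\I_{\alpha,t}$, the conditions \eqref{eq:ab1} imply \eqref{a} and \eqref{b}
for this partition, and Theorem~\ref{thm:exact}(i) applies.

(ii) Let $V:=M_\alpha-M_\beta$, which is nonzero by \eqref{eq:c1}. By
symmetry of the noise, a given $i$ is $\alpha$-typical with
$\langle E_i,V\rangle\ge0$ with probability $p_\alpha/2$. Such an $i$ therefore
exists except with probability $(1-p_\alpha/2)^n\le e^{-np_\alpha/2}$.
Likewise, a $\beta$-typical $j$ with $\langle E_j,V\rangle\le0$ exists except
with probability at most $e^{-np_\beta/2}$. For these indices,
$\langle A_i-A_j,V\rangle\ge\|V\|_F^2$. If $X_i^*=X_j^*$, then
\eqref{eq:shift} with $S=\{i\}$ and $T=\{j\}$ gives
$\|V\|_F\le2\gamma_1(n-1)\widetilde w_{\max}+2\gamma_2\sqrt{d_2}$, contrary
to \eqref{eq:c1}.
\end{proof}

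\section{A Bound on Prediction Error}\label{sec:prediction}
A third competitor, the tuple of true centroids, gives the prediction bound.

\subsection{Statement of the Finite Sample Bound}
Call a real random variable $g$ \emph{$\sigma$-sub-Gaussian} if
$\mathbb Ee^{sg}\le e^{\sigma^2s^2/2}$ for all real $s$. Chernoff's bound
then gives $\mathbb P(|g|>\tau)\le2e^{-\tau^2/(2\sigma^2)}$ for $\tau>0$. Let
$A_i=X_i^0+E_i$, where the $X_i^0$ are fixed and the $dn$ entries of the
$E_i$ are independent and $\sigma$-sub-Gaussian. The graph $\mathcal G$ is
fixed, with $\E\ne\emptyset$, and as in \cite{LZ} all its edge weights are at
least $1/2$. Let $\kappa_0$ be its number of connected components,
$B\in\R^{n\times|\E|}$ its oriented incidence matrix, and $\sigma_{\min}(B)$
the smallest nonzero singular value of $B$.

\begin{theorem}\label{thm:prediction}
If $\gamma_1\ge4\sigma\sqrt{d\log(d|\E|)}/\sigma_{\min}(B)$, then
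\begin{align*}
\frac1{2dn}\sum_{i=1}^n\|X_i^*-X_i^0\|_F^2\le{}&
\sigma^2\bigg[\frac{\kappa_0}n+\sqrt{\frac{\kappa_0\log(dn)}{dn^2}}\bigg]\\
&+\frac{\gamma_1}{2dn}\sum_{(i,j)\in\E}(1+2w_{ij})\|X_i^0-X_j^0\|_F
+\frac{\gamma_2}{dn}\sum_{i=1}^n\|X_i^0\|_*
\end{align*}
with probability at least
$1-\frac2{d|\E|}-\exp\big(-\frac12\sqrt{d\kappa_0\log(dn)}\big)$.
\end{theorem}

This implies \cite[Theorem~3.1]{LZ}, with $c_2=1/2$ and any $c_1>0$ in the
notation used there. That theorem has an additional error term
$\gamma_2\sigma/n^{1/4}$ and an additional failure probability
$2\exp(-\sqrt{d^3n}/2)$. Both come from a subgradient of the nuclear norm,
which does not appear below. As in H\"utter and Rigollet \cite{hutter}, we
keep the quadratic gain from strong convexity and use it to absorb the part
of the noise that the edge penalty does not see. This also leaves enough room
to replace the Hanson--Wright inequality by a standard Gaussian moment
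computation (see, e.g., \cite{hsu}).

\subsection{Proof of Theorem~\ref{thm:prediction}}
Identify tuples of matrices with vectors in $\R^{dn}$. Let $h:=X^*-X^0$ and
$\varepsilon:=(E_1,\dots,E_n)$, and let $\Psi$ be the sum of the two
penalties in \eqref{eq:model}. The matrix $\D:=B^{\top}\otimes I_d$ maps $X$
to its edge differences $X_i-X_j$, and its pseudo-inverse satisfies
$\|\D^\dagger\|_2=1/\sigma_{\min}(B)$. The orthogonal projection
$P:=I-\D^\dagger\D$ onto $\ker\D$ averages over each connected component.

\begin{proof}[\bf Proof of Theorem~\ref{thm:prediction}]
Strong convexity gives $\Phi(X^0)\ge\Phi(X^*)+\frac12\|h\|^2$, that is,
$\|h\|^2\le\langle\varepsilon,h\rangle+\Psi(X^0)-\Psi(X^*)$. With
$\xi:=(\D^\dagger)^\top\varepsilon$, we have
\[
\langle\varepsilon,h\rangle
=\langle P\varepsilon,h\rangle+\langle\xi,\D h\rangle
\le\tfrac12\|P\varepsilon\|^2+\tfrac12\|h\|^2+\langle\xi,\D h\rangle.
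\]
Suppose that $\|\xi\|_\infty\le\gamma_1/(2\sqrt d)$. Then the block of $\xi$
belonging to each edge has norm at most $\gamma_1/2$. Since the edge weights
are at least $1/2$,
\[
\langle\xi,\D h\rangle
\le\frac{\gamma_1}2\sum_{(i,j)\in\E}
\big(\|X_i^*-X_j^*\|_F+\|X_i^0-X_j^0\|_F\big)
\le\Psi(X^*)+\frac{\gamma_1}2\sum_{(i,j)\in\E}\|X_i^0-X_j^0\|_F.
\]
Combining the three inequalities, we obtain
\begin{equation}\label{eq:basic}
\tfrac12\|h\|^2\le\tfrac12\|P\varepsilon\|^2+\Psi(X^0)
+\frac{\gamma_1}2\sum_{(i,j)\in\E}\|X_i^0-X_j^0\|_F.
\end{equation}

\textbf{Bound for $\|\xi\|_\infty$.} Each of the $d|\E|$ entries of $\xi$ is
the inner product of $\varepsilon$ with a column of $\D^\dagger$, so it is
$\sigma/\sigma_{\min}(B)$-sub-Gaussian. By the assumption on $\gamma_1$, its
absolute value exceeds $\gamma_1/(2\sqrt d)$ with probability at most
$2/(d|\E|)^2$. Hence \eqref{eq:basic} fails with probability at most
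$2/(d|\E|)$.

\textbf{Bound for $\|P\varepsilon\|$.} Let $r:=d\kappa_0$. Then
$\|P\varepsilon\|^2=g_1^2+\dots+g_r^2$, where the $g_k$ are the entries of
the matrices $|C|^{-1/2}\sum_{i\in C}E_i$ and $C$ ranges over the components.
The $g_k$ are independent and $\sigma$-sub-Gaussian. For an independent
$Z\sim N(0,1)$,
\[
\mathbb Ee^{g_k^2/(4\sigma^2)}=\mathbb Ee^{g_kZ/(\sqrt2\sigma)}
\le\mathbb Ee^{Z^2/4}=\sqrt2.
\]
By Markov's inequality, for $u\ge0$,
\[
\mathbb P\big(\tfrac12\|P\varepsilon\|^2>\sigma^2(r+u)\big)
\le2^{r/2}e^{-(r+u)/2}\le e^{-u/2}.
\]
Take $u=\sqrt{r\log(dn)}$, substitute into \eqref{eq:basic}, and divide
by $dn$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The merging conditions for weighted convex clustering and for lrCC have a
direct meaning. For each pair in a cluster, what averaging saves on their
edge covers their share of what it can cost in the loss and on the edges
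between clusters. Separation follows by translating each of two clusters, and
the nuclear norm is paid for once per translation. This accounts for the
factor of two in \eqref{c2}, which cannot be reduced.

\appendix
\section{Auxiliary Results}
\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Let $J$ be the $d_1\times d_2$ matrix with diagonal entries $1/\sqrt{d_2}$
and zeros elsewhere, so that $\|J\|_F=1$ and $\|J\|_2=1/\sqrt{d_2}$. Take
$A_i=\frac\Delta2J$ on $\I_1$, $A_i=-\frac\Delta2J$ on $\I_2$, and all
weights equal to $w_{\max}/(2N)$. This instance has the prescribed $\Delta$
and $w_{\max}$. Conditions \eqref{a} and \eqref{b} hold because
$\eta_{ij}^{(\alpha)}=0$ and $A_i=A_j$ within clusters. By
Theorem~\ref{thm:exact}(i), $X^*$ takes a single value $U$ on $\I_1$ and a
single value $W$ on $\I_2$. Therefore
\begin{align*}
0\ge\frac2N\big(\Phi(X^*)-\Phi(0)\big)
={}&\|U\|_F^2+\|W\|_F^2-\Delta\langle J,U-W\rangle\\
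&+\gamma_1w_{\max}\|U-W\|_F+2\gamma_2\big(\|U\|_*+\|W\|_*\big).
\end{align*}
Put $\tau:=|\langle J,U-W\rangle|$. Then $\|U-W\|_F\ge\tau$, and duality of
the spectral and nuclear norms gives $\|U\|_*+\|W\|_*\ge\sqrt{d_2}\,\tau$.
The last three terms thus sum to at least
$(\gamma_1w_{\max}+2\gamma_2\sqrt{d_2}-\Delta)\tau\ge0$. It follows that
$U=W=0$. \qed

\subsection{Comparison of Probabilities in Theorem~\ref{thm:mixture}(ii)}
\label{app:prob}
The probability given in \cite[Theorem~2.3(ii)]{LZ} is
$(1-q_\alpha)(1-q_\beta)$, where $0<\epsilon<p_\alpha$ and
$q_k:=e^{-2\epsilon^2n}+2^{-(p_k-\epsilon)n}$. The case of two negative
factors has to be excluded: as $t\downarrow0$ with $n$ fixed, the product
tends to $1$, while $\I_{\alpha,t}$ is empty with probability tending to $1$.
A nonpositive product asserts nothing, so assume that both factors are
positive. Then $\epsilon<\min(p_\alpha,p_\beta)\le1/2$. For
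$k\in\{\alpha,\beta\}$, the inequality of arithmetic and geometric means
gives
\[
\frac{q_k}2\ge\exp\Big(-n\epsilon^2-\frac{\log2}2\,n(p_k-\epsilon)\Big)
\ge e^{-np_k/2}.
\]
Consequently,
\[
1-e^{-np_\alpha/2}-e^{-np_\beta/2}
\ge\frac{(1-q_\alpha)+(1-q_\beta)}2\ge(1-q_\alpha)(1-q_\beta).
\]

\end{document}
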